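\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Ll}{\mathbb{L}^2}
\newcommand{\Lf}{\mathbb{L}^4}
\newcommand{\h}{\mathbb{H}_0^1}
\newcommand{\Hm}{\mathbb{H}^{-1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{\hat{z}}
\newcommand{\Div}{\operatorname{Div}}

\begin{document}

\title[Tide Equations with L\'evy Noise]{A Short Proof of Well-Posedness and Optimal Control for the Tidal Dynamics Equation with L\'evy Noise}
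\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the two main theorems of Agarwal, Manna and Mukherjee on the two-dimensional tidal dynamics equation with Lipschitz L\'evy noise. For square integrable data and a boundary flow with finite fourth moment, we cap the speed in the friction term and show that the resulting solutions form a Cauchy sequence. Its limit is the unique strong solution. For a lower semicontinuous cost that is coercive and inf-compact in the control, we then obtain a weak optimal initial value control from the Lipschitz dependence on the initial value. Compactness is applied to the controls only.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Tidal currents in an ocean basin result from astronomical forcing, the rotation of the Earth, turbulent viscosity and friction at the sea floor. Forecasting them requires a choice of initial state in the presence of random disturbances, and this leads to a stochastic control problem.

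The model studied here is due to Marchuk and Kagan \cite{MK}. Manna, Menaldi and Sritharan \cite{MMS} solved it with additive Gaussian noise. Agarwal, Manna and Mukherjee \cite{AMM} allowed multiplicative L\'evy noise, and proved both well-posedness and the existence of an optimal initial value control. Their construction of solutions takes weak limits of Galerkin approximations and identifies the limits of the drift and noise terms by Minty's argument, using It\^o's formula in a Gelfand triple. The same scheme underlies the general theorems of Gy\"ongy \cite{Gy} and of Brze\'zniak, Liu and Zhu \cite{BLZ}, and the recent work of Ganguly and Sundar \cite{GS}, whose examples include the tide equations. For the Navier--Stokes equations, Brze\'zniak, Peng and Zhai \cite{BPZ} work with second moments by means of nonlocal cut-offs and fixed points. For the control problem, \cite{AMM} uses higher moments, the Aldous condition and a Skorokhod representation in a non-metrizable space, and then passes to the limit in each term of the equation. Majee \cite{Maj} takes a similar route for the $p$-Laplace equation.

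We replace both arguments by one stability estimate. Capping the speed in the friction term at level $n$ makes the equation globally Lipschitz. The squared distance between two capped solutions is then controlled by $1/n$ times a quartic quantity. Lenglart's inequality lets us take the square root before the expectation, so the ordinary energy bound shows that the solutions are Cauchy. No weak limit has to be identified, and It\^o's formula is used only in finite dimensions. The same estimate gives uniqueness and Lipschitz dependence on the initial value. Consequently the states converge whenever the controls do, and the control problem needs no passage to the limit in the equation.

Proving that Lipschitz approximations of a monotone drift give a Cauchy sequence is a classical idea, usually carried out with Yosida approximations. The closest works with jump noise are those of Marinelli and R\"ockner \cite{MR} and Marinelli \cite{Mar}, where the Cauchy estimate is in mean square and rests on higher moments. The use of Lenglart's inequality \cite{Len} to bound low moments is familiar from stochastic Gronwall lemmas, see \cite{Ge}. Stable convergence \cite{JM} already enters \cite{AMM}, in the treatment of the cost. Our contribution is to combine these devices so that the rest of the machinery is not needed.

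Sections \ref{model} and \ref{setting} fix the model and the notation. Section \ref{estimate} proves well-posedness, and Section \ref{control} treats the control problem. The Appendix, which the main theorems do not use, adds the case of a quadratic cost.

Let $\OO\subset\mathbb{R}^2$ be a smooth bounded domain, let $T>0$, and put $\OO_T=(0,T)\times\OO$. On a stochastic basis $(\Omega,\F,(\F_t),P)$ satisfying the usual conditions, the system is
\begin{align}
&du+[Au+B(u)+g\nabla\z]\,dt=f\,dt+\sigma(t,u)\,dW+\int_Z H(u(t-),z)\,\tilde N(dt,dz),\label{me1}\\
&d\z+\Div(hu)\,dt=0,\qquad u(0)=u_0,\quad \z(0)=\z_0.\label{me2}
\end{align}
The friction $B$ involves a given flow $w^0$. The first result contains Theorem 1.1 of \cite{AMM}. The condition on $w^0$ is the one imposed in the energy estimates of that paper.

\begin{theorem}\label{main1}
Let $\sigma$ and $H$ satisfy the growth and Lipschitz conditions of Assumption \ref{hyp}. Let $u_0,\z_0$ be $\F_0$-measurable and $f,w^0$ progressively measurable, with
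\[
u_0\in L^2(\Omega;\Ll),\quad \z_0\in L^2(\Omega;L^2),\quad f\in L^2(\Omega;L^2(0,T;\Ll)),\quad w^0\in L^4(\Omega;L^4(0,T;\Lf)).
\]
Then \eqref{me1}--\eqref{me2} has a pathwise unique solution. The process $u$ is c\`adl\`ag in $\Ll$, and
\[
u\in L^2\big(\Omega;L^\infty(0,T;\Ll)\cap L^2(0,T;\h)\big),\qquad \z\in L^2\big(\Omega;C([0,T];L^2)\big).
\]
\end{theorem}

In the control problem the initial condition becomes $u(0)=u_0+U$, and one minimizes
\[
J=\E\int_0^T L(t,u(t),\z(t),U)\,dt
\]
over the control $U$ and the stochastic basis (Definition \ref{adm}). The second result contains Theorem 1.2 of \cite{AMM}.

\begin{theorem}\label{main2}
Assume the hypotheses of Theorem \ref{main1}. Let $L$ be lower semicontinuous, and coercive and inf-compact in the control, as in Assumption \ref{cost}. If some weak admissible control has finite cost, then $J$ attains its infimum over the weak admissible controls.
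\end{theorem}

\section{Tidal Dynamics: The Model}\label{model}
The vector field $u+w^0$ is the depth-integrated velocity. The field $w^0$ extends the prescribed boundary flow, so that $u=0$ on $\partial\OO$. The scalar $\z$ is the surface elevation, corrected for the contribution of $w^0$. The depth $h\in C^1(\overline\OO)$ is strictly positive, and $g$ is the gravitational constant. With $u^\perp=(-u_2,u_1)$,
\[
Au=-\alpha\Delta u+\beta u^\perp,\qquad B(u)=\gamma\,|u+w^0|\,(u+w^0).
\]
Here $\alpha>0$ is the viscosity, $\beta$ is the Coriolis parameter, and $\gamma=r/h$ with a friction constant $r>0$. In particular $\gamma$ is positive and bounded. We refer to \cite{MK,AMM} for the derivation.

\section{Functional Setting}\label{setting}
Function spaces are over $\OO$, and blackboard letters denote spaces of vector fields. We write $\|\cdot\|$ for the norm of $\Ll$ or $L^2$, $\|v\|_1=\|\nabla v\|$ for the norm of $\h$, $\|\cdot\|_{-1}$ for the dual norm on $\Hm$, and $\langle\cdot,\cdot\rangle$ for the duality. Let $(e_k)$ be an orthonormal basis of $\Ll$ with $e_k\in\h$, $-\Delta e_k=\mu_ke_k$ and $\mu_k\uparrow\infty$. It is also an orthogonal basis of $\h$ and of $\Hm$.

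On $X=D([0,T];\Ll)\cap L^2(0,T;\h)$, where $D$ denotes c\`adl\`ag paths, put
\[
\|y\|_{X_t}^2=\sup_{s\le t}\Big(\|y(s)\|^2+\alpha\int_0^s\|y(s')\|_1^2\,ds'\Big).
\]
For $p=1,2$, let $\Sp^p$ be the Banach space of adapted processes with paths in $X$ and $\E\|y\|_{X_T}^p<\infty$. Ladyzhenskaya's inequality $\|v\|_{\Lf}^4\le C\|v\|^2\|v\|_1^2$, $v\in\h$ (see \cite{La}), shows that $L^\infty(0,T;\Ll)\cap L^2(0,T;\h)\subset L^4(\OO_T)$ and
\begin{equation}\label{lady}
\|y\|_{L^4(\OO_T)}\le C\|y\|_{X_T}.
\end{equation}
Constants $C$ depend only on $\OO$, $T$, the coefficients of Section \ref{model} and the constant $K$ below. Constants $C_*$ may also depend on the norms of $u_0,\z_0,f,w^0$.

For $n\in\mathbb{N}\cup\{\infty\}$ define the capped friction by
\[
b_n(\xi)=(|\xi|\wedge n)\,\xi\quad(\xi\in\mathbb{R}^2),\qquad B_n(u)=\gamma\, b_n(u+w^0).
\]
Thus $B_\infty=B$ and $\|B_n(u)\|\le C\|u+w^0\|_{\Lf}^2$. We use the convention $1/\infty=0$.

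\begin{lemma}\label{fric}
For $\xi,\eta\in\mathbb{R}^2$ and $1\le n\le m\le\infty$,
\begin{align}
|b_n(\xi)-b_n(\eta)|&\le(|\xi|\wedge n+|\eta|\wedge n)\,|\xi-\eta|,\label{b1}\\
(b_n(\xi)-b_n(\eta))\cdot(\xi-\eta)&\ge0,\label{b2}\\
(b_n(\xi)-b_m(\eta))\cdot(\xi-\eta)&\ge-\tfrac1{2n}(|\xi|^4+|\eta|^4).\label{b3}
\end{align}
\end{lemma}
\begin{proof}
Put $\theta=|\xi|\wedge n$ and $\theta'=|\eta|\wedge n$. For \eqref{b1}, assume $|\eta|\le|\xi|$ and write the difference as $\theta(\xi-\eta)+(\theta-\theta')\eta$. The last term vanishes unless $|\eta|=\theta'$, and $|\theta-\theta'|\le|\xi-\eta|$. By Cauchy--Schwarz, the left side of \eqref{b2} is at least $(\theta|\xi|-\theta'|\eta|)(|\xi|-|\eta|)\ge0$. Finally, \eqref{b3} follows from \eqref{b2}, because
\[
|b_n(\eta)-b_m(\eta)|\le|\eta|(|\eta|-n)^+\le\frac{|\eta|^3}{4n}
\qquad\text{and}\qquad |\eta|^3|\xi-\eta|\le2(|\xi|^4+|\eta|^4).\qedhere
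\]
\end{proof}

\subsection{Preliminaries on Stochastic Integrals}
The process $W$ is an $\Ll$-valued Wiener process with trace class covariance $Q$. The measure $N$ is a Poisson random measure with intensity $dt\,\lambda(dz)$, where $\lambda$ is $\sigma$-finite on $Z$, and $\tilde N=N-dt\,\lambda$. The increments of $(W,N)$ after time $t$ are independent of $\F_t$. Let $L_Q$ be the space of Hilbert--Schmidt operators from $Q^{1/2}\Ll$ to $\Ll$. For predictable integrands we consider
\begin{equation}\label{mart}
M(t)=\int_0^t\Phi\,dW+\int_0^t\!\!\int_Z\Psi\,\tilde N(ds,dz),\qquad q=\|\Phi\|_{L_Q}^2+\int_Z\|\Psi\|^2\,\lambda(dz).
\end{equation}
If $\int_0^Tq\,ds<\infty$ a.s., then $M$ is a c\`adl\`ag locally square integrable martingale in $\Ll$ with Meyer process $\langle M\rangle_t=\int_0^tq\,ds$. We call $q$ the \emph{rate} of $M$.

\begin{lemma}[Lenglart \cite{Len}; see {\cite[Proposition IV.4.7]{RY}}]\label{leng}
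Let $Y\ge0$ be adapted and right continuous. Let $\Gamma$ be adapted, continuous and nondecreasing, with $\Gamma_0=0$. If $\E Y_\tau\le\E\Gamma_\tau$ for all stopping times $\tau\le T$, then $\E\sup_{t\le T}Y_t^{1/2}\le3\,\E\,\Gamma_T^{1/2}$.
\end{lemma}
In particular, a real or $\Ll$-valued locally square integrable martingale with $M(0)=0$ satisfies
\begin{equation}\label{bdg}
\E\sup_{t\le T}\|M(t)\|\le3\,\E\langle M\rangle_T^{1/2}.
\end{equation}

\subsection{The Stochastic Model}
\begin{assumption}\label{hyp}
The maps $\sigma:[0,T]\times\Ll\to L_Q$ and $H:\Ll\times Z\to\Ll$ are measurable, and there is $K$ such that, for all $t,u,v$,
\begin{align*}
\|\sigma(t,u)\|_{L_Q}^2+\int_Z\|H(u,z)\|^2\lambda(dz)&\le K(1+\|u\|^2),\\
\|\sigma(t,u)-\sigma(t,v)\|_{L_Q}^2+\int_Z\|H(u,z)-H(v,z)\|^2\lambda(dz)&\le K\|u-v\|^2.
\end{align*}
\end{assumption}
Let $M^u$ be the integral \eqref{mart} with $\Phi=\sigma(s,u(s-))$ and $\Psi=H(u(s-),z)$. For almost every time, the rates of $M^u$ and $M^u-M^v$ are at most $K(1+\|u\|^2)$ and $K\|u-v\|^2$.

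\begin{definition}\label{sol}
A \emph{solution} is an adapted pair $(u,\z)$ such that, almost surely,
$u\in D([0,T];\Hm)\cap L^\infty(0,T;\Ll)\cap L^2(0,T;\h)$
and the integrated forms of \eqref{me1} and \eqref{me2} hold for all $t$, in $\Hm$ and $L^2$ respectively.
\end{definition}
No moment is required, so this class contains both the strong solutions and the martingale solutions of \cite{AMM}.

Equation \eqref{me2} says that $\z=\z_0-\I u$, where $\I u(t)=\int_0^t\Div(hu)\,ds$. Put $Ru=g\nabla\I u-\beta u^\perp$ and $f_0=f-g\nabla\z_0$. Then $f_0\in L^2(\Omega\times(0,T);\Hm)$, the map $R$ is linear, and
\begin{equation}\label{Rest}
\|\I u(t)\|+\|Ru(t)\|_{-1}\le C\Big(\|u(t)\|+\int_0^t\|u\|_1\,ds\Big)\le C\|u\|_{X_t}.
\end{equation}
The system is therefore the case $n=\infty$ of the single equation
\begin{equation}\label{En}
du=[\alpha\Delta u+Ru-B_n(u)+f_0]\,dt+dM^u.
\end{equation}
A solution of \eqref{En} in the class of Definition \ref{sol} will be called a \emph{solution of level $n$}.

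\section{Energy Estimates and Well-Posedness}\label{estimate}
We begin with the standard estimate for the heat equation, and include its proof.

\begin{lemma}\label{heat}
Let $y_0\in L^2(\Omega,\F_0;\Ll)$, let $G$ be progressively measurable in $\Hm$, and let $M$ be as in \eqref{mart}, with $\int_0^T(\|G\|_{-1}^2+q)\,ds<\infty$ a.s. Then
\begin{equation}\label{lin}
dy=(\alpha\Delta y+G)\,dt+dM,\qquad y(0)=y_0,
\end{equation}
has a unique solution with paths in $L^2(0,T;\h)$. It is adapted, its paths lie in $X$, and for every stopping time $\tau\le T$,
\begin{equation}\label{en}
\E\|y\|_{X_\tau}^2\le C\,\E\Big[\|y_0\|^2+\int_0^\tau\Big(\big(2\langle G,y\rangle-\alpha\|y\|_1^2\big)^++q\Big)ds\Big]
\le C\,\E\Big[\|y_0\|^2+\int_0^\tau\big(\|G\|_{-1}^2+q\big)ds\Big].
\end{equation}
\end{lemma}
\begin{proof}
The coordinate $y_k=\langle y,e_k\rangle$ must solve the scalar linear equation
\[
dy_k=(-\alpha\mu_ky_k+\langle G,e_k\rangle)\,dt+d\langle M,e_k\rangle,\qquad y_k(0)=\langle y_0,e_k\rangle .
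\]
This proves uniqueness, and we use it to define $y_k$.

Suppose first that $\E\int_0^T(\|G\|_{-1}^2+q)\,ds<\infty$. Then $\E\sup_t y_k^2<\infty$, by Doob's and Gronwall's inequalities. For a finite set $I$, let $\Pi_I$ be the projection onto the modes in $I$, let $q^I\le q$ be the rate of $\Pi_IM$, and put $y^I=\sum_{k\in I}y_ke_k\in\Sp^2$. The finite-dimensional It\^o formula gives
\begin{align*}
\|y^I(t)\|^2+\alpha\int_0^t\|y^I\|_1^2\,ds={}&\|\Pi_Iy_0\|^2+\int_0^t\big(2\langle G,y^I\rangle-\alpha\|y^I\|_1^2\big)ds\\
&+[\Pi_IM]_t+2\int_0^t\langle y^I(s-),d\,\Pi_IM\rangle .
\end{align*}
We have $\E[\Pi_IM]_\tau=\E\int_0^\tau q^Ids$. By \eqref{bdg}, the supremum of the last term over $[0,\tau]$ has expectation at most
\[
6\,\E\Big[\|y^I\|_{X_\tau}\Big(\int_0^\tau q^Ids\Big)^{1/2}\Big]\le\tfrac12\E\|y^I\|_{X_\tau}^2+18\,\E\int_0^\tau q^Ids .
\]
This proves the first inequality of \eqref{en} for $(y^I,\Pi_Iy_0,\Pi_IG,q^I)$. The second is Young's inequality. For $\tau=T$ the resulting bound is the sum over $k\in I$ of the terms of a convergent series. Hence $y=\sum_ky_ke_k$ converges in $\Sp^2$. It solves \eqref{lin}, and \eqref{en} passes to the limit.

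In general, set $G$ and the integrands of $M$ equal to zero after the time
\[
\tau_j=T\wedge\inf\Big\{t:\int_0^t(\|G\|_{-1}^2+q)\,ds\ge j\Big\}.
\]
This does not change the $y_k$ on $[0,\tau_j]$, and almost surely $\tau_j=T$ for large $j$. So $y$ exists and has paths in $X$. Apply \eqref{en} at $\tau\wedge\tau_j$ and let $j\to\infty$.
\end{proof}

\begin{lemma}\label{gron}
In Lemma \ref{heat}, suppose that $G=Ry+G_1$ and that, for a progressively measurable $\rho\ge0$,
\[
2\langle G_1,y\rangle\le\tfrac\alpha2\|y\|_1^2+\rho,\qquad q\le2K\|y\|^2+\rho\qquad dt\otimes P\text{-a.e.}
\]
Then for every $F\in\F_0$ and every stopping time $\tau\le T$,
\[
\E\,1_F\|y\|_{X_\tau}^2\le C\,\E\,1_F\Big[\|y_0\|^2+\int_0^\tau\rho\,ds\Big].
\]
\end{lemma}
\begin{proof}
Multiplying $y,G,M,\rho$ by $1_F$, we may take $F=\Omega$. We may also assume that the expectation on the right, call it $\Lambda$, is finite. By \eqref{Rest}, $2\langle Ry(s),y(s)\rangle\le\frac\alpha2\|y(s)\|_1^2+C\|y\|_{X_s}^2$. Let $\tau_j=\tau\wedge\inf\{t:\int_0^t\|y\|_{X_s}^2ds\ge j\}$. Then \eqref{en} gives
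\[
\varphi(t):=\E\|y\|_{X_{t\wedge\tau_j}}^2\le C\Lambda+C\,\E\int_0^{t\wedge\tau_j}\|y\|_{X_s}^2\,ds\le C\Lambda+C\min\Big\{j,\int_0^t\varphi\,ds\Big\}.
\]
So $\varphi$ is bounded, and Gronwall's inequality yields $\varphi(T)\le C\Lambda$. Let $j\to\infty$.
\end{proof}

\begin{proposition}\label{stab}
Let $n\le m\le\infty$. Let $u$ and $v$ be solutions of levels $n$ and $m$, with square integrable initial values. Then their paths lie in $X$, and
\begin{equation}\label{apri}
\E\|u\|_{X_T}^2\le C\,\E\Big[1+\|u(0)\|^2+\int_0^T\big(\|f_0\|_{-1}^2+\|w^0\|_{\Lf}^4\big)ds\Big].
\end{equation}
Moreover, for $F\in\F_0$ and stopping times $\tau\le T$,
\begin{equation}\label{key}
\E\,1_F\|u-v\|_{X_\tau}^2\le C\,\E\,1_F\Big[\|u(0)-v(0)\|^2+\frac1n\int_0^\tau\big(\|u+w^0\|_{\Lf}^4+\|v+w^0\|_{\Lf}^4\big)ds\Big].
\end{equation}
\end{proposition}
\begin{proof}
Since $u+w^0\in L^4(\OO_T)$ a.s., the process $Ru-B_n(u)+f_0$ has paths in $L^2(0,T;\Hm)$. So Lemma \ref{heat} applies to $u$, and likewise to $v$ and $u-v$.

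For \eqref{apri}, use Lemma \ref{gron} with $y=u$ and $G_1=f_0-B_n(u)$. By \eqref{b2}, $\langle G_1,u\rangle\le\langle f_0-B_n(0),u\rangle$. We may therefore take $\rho=C(1+\|f_0\|_{-1}^2+\|w^0\|_{\Lf}^4)$.

For \eqref{key}, use it with $y=u-v$ and $G_1=B_m(v)-B_n(u)$. By \eqref{b3}, we may take $\rho=n^{-1}\|\gamma\|_{L^\infty}(\|u+w^0\|_{\Lf}^4+\|v+w^0\|_{\Lf}^4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
\textbf{Step I: The capped equation.}
Fix $n<\infty$. For $v\in\Sp^2$, let $\mathcal Tv$ solve \eqref{lin} with $y_0=u_0$, $G=Rv-B_n(v)+f_0$ and $M=M^v$. By \eqref{b1}, $B_n$ is Lipschitz on $\Ll$ with constant $Cn$. Hence \eqref{en} and \eqref{Rest} show that $\mathcal T$ maps $\Sp^2$ into itself, and that
\[
\E\|\mathcal Tv-\mathcal Tv'\|_{X_t}^2\le Cn^2\int_0^t\E\|v-v'\|_{X_s}^2\,ds .
\]
The $k$-th iterate of $\mathcal T$ has squared Lipschitz constant at most $(Cn^2T)^k/k!$. So $\mathcal T$ has a fixed point $u^n$, which is a solution of level $n$. By \eqref{apri}, $\E\|u^n\|_{X_T}^2\le C_*$ for all $n$.

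\smallskip\noindent\textbf{Step II: The Cauchy estimate.}
Let $n\le m<\infty$. Inequality \eqref{key} for $u^n$ and $u^m$ is the hypothesis of Lemma \ref{leng} for $Y_t=\|u^n-u^m\|_{X_t}^2$. That lemma, \eqref{lady} and Step I give
\[
\E\|u^n-u^m\|_{X_T}\le\frac C{\sqrt n}\,\E\Big[\|u^n+w^0\|_{L^4(\OO_T)}^2+\|u^m+w^0\|_{L^4(\OO_T)}^2\Big]\le\frac{C_*}{\sqrt n}.
\]
Thus $u^n$ converges in $\Sp^1$ to a process $u$. By Fatou's lemma, $u\in\Sp^2$.

\smallskip\noindent\textbf{Step III: Passage to the limit.}
By \eqref{bdg},
\[
\E\sup_{t\le T}\|M^{u^n}(t)-M^u(t)\|\le C\,\E\|u^n-u\|_{X_T}\to0 .
\]
So along a subsequence, almost surely, $M^{u^n}\to M^u$ uniformly and $u^n\to u$ in $X$, hence in $L^4(\OO_T)$. The linear terms of \eqref{En} then converge in $L^2(0,T;\Hm)$. In $L^2(\OO_T)$ we have $B_n(u^n)-B_n(u)\to0$ by \eqref{b1} and H\"older's inequality, and $B_n(u)\to B(u)$ by dominated convergence. Hence $u$ is a solution of level $\infty$. By \eqref{Rest}, $\z=\z_0-\I u$ belongs to $L^2(\Omega;C([0,T];L^2))$.

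\smallskip\noindent\textbf{Step IV: Uniqueness.}
Take $n=m=\infty$ in \eqref{key}. Any two solutions with the same $\z_0,f,w^0$ and square integrable initial values satisfy
\begin{equation}\label{lip}
\E\big[\|u-v\|_{X_T}^2\,\big|\,\F_0\big]\le C\|u(0)-v(0)\|^2 .
\end{equation}
In particular $u$, and with it $\z$, is pathwise unique.
\end{proof}

\section{Optimal Control of the Initial Value}\label{control}
\subsection{Preliminaries}
Let $S$ be a Polish space. Consider probability measures on $(\Omega\times S,\F\otimes\mathcal B(S))$ with first marginal $P$. We say that $\nu_n\to\nu$ \emph{stably} if
\[
\int1_F(\omega)\psi(s)\,d\nu_n\to\int1_F(\omega)\psi(s)\,d\nu
\]
for all $F\in\F$ and all bounded Lipschitz $\psi$. We use the following forms of the Prokhorov and portmanteau theorems. See \cite{JM}, \cite[Chapters 2 and 4]{CRV} or \cite[Chapter 2]{HL}.

\begin{theorem}\label{stable}
\textup{(a)} If the second marginals of $(\nu_n)$ are tight, then a subsequence converges stably.

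\textup{(b)} Let $\nu_n\to\nu$ stably, and let $\phi:\Omega\times S\to[0,\infty]$ be measurable and lower semicontinuous in $s$. Then $\int\phi\,d\nu\le\liminf\int\phi\,d\nu_n$. In particular, $\int\phi\,d\nu_n\to\int\phi\,d\nu$ for every bounded measurable $\phi$ that is continuous in $s$.
\end{theorem}

\subsection{Weak Formulation}
\begin{assumption}\label{cost}
The running cost $L:[0,T]\times\h\times L^2\times\Ll\times\Omega\to[0,\infty]$ has the following properties.
\begin{enumerate}
\item[(i)] It is jointly measurable.
\item[(ii)] Each $L(t,\cdot,\cdot,\cdot,\omega)$ is lower semicontinuous for the norm topologies.
\item[(iii)] $L(t,u,\z,a,\omega)\ge\kappa^2(a)$, where $\kappa:\Ll\to[0,\infty]$ has compact level sets $\{\kappa\le c\}$, $c<\infty$. Moreover, for square integrable random variables $U$, $\E\kappa^2(U)\to\infty$ as $\E\|U\|^2\to\infty$.
\end{enumerate}
\end{assumption}
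These are the hypotheses of \cite{AMM}, with the integral over $\OO$ absorbed into $L$. There (ii) is required for the weak topology of $\h$, which is a stronger condition.

\begin{definition}\label{adm}
A \emph{weak admissible control} $\pi$ consists of:
\begin{enumerate}
\item[1.] a stochastic basis $(\Omega',\F',(\F'_t),P')$ satisfying the usual conditions;
\item[2.] a measure preserving map $p:\Omega'\to\Omega$ such that $p^{-1}\F_t\subset\F'_t$ and the increments of $(W\circ p,N\circ p)$ after time $t$ are independent of $\F'_t$;
\item[3.] a control $U\in L^2(\Omega',\F'_0;\Ll)$;
\item[4.] a solution $(u,\z)$ on $\Omega'$, with the noise and the data composed with $p$, and with $u(0)=u_0\circ p+U$.
\end{enumerate}
Its cost is $J(\pi)=\E'\int_0^TL(t,u(t),\z(t),U,p)\,dt$.
\end{definition}

\begin{remark}
In \cite{AMM} the basis varies while the symbols $u_0,\z_0,f,w^0,L$ are kept. The map $p$ only specifies what these random objects are on the new basis. If they are deterministic, take for $\Omega$ the canonical space of the noise. Every basis carrying a noise $(W',N')$ then has the map $p=(W',N')$. If the data are prescribed through their joint law with the noise, use the canonical space of data and noise in the same way.

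Condition 3 excludes no control of finite cost. Indeed $U=u(0)-u_0\circ p$ is $\F'_0$-measurable. Replace $U$ on $\{\|U\|>j\}$ by a fixed point at which $\kappa$ is finite. By (iii), these truncations have second moments bounded in $j$, so $U$ is square integrable.
\end{remark}

\subsection{Existence of an Optimal Control}
\begin{proof}[Proof of Theorem \ref{main2}]
\textbf{Step I: Convergence of the controls.}
Let $(\pi_n)$ be a minimizing sequence with finite costs. Denote its components by $p_n,U_n,u_n$ and its expectations by $\E_n$. Let $\nu_n$ be the law of $(p_n,U_n)$ on $\Omega\times\Ll$. Since $T\,\E_n\kappa^2(U_n)\le J(\pi_n)$, condition (iii) and Chebyshev's inequality show that the laws of $U_n$ are tight. Condition (iii) also gives $\sup_n\E_n\|U_n\|^2<\infty$. By Theorem \ref{stable}, along a subsequence $\nu_n\to\nu$ stably, and $\int\|a\|^2d\nu<\infty$.

\smallskip\noindent\textbf{Step II: The candidate.}
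Equip $\Omega^*=\Omega\times\Ll$ with the measure $\nu$ and the usual augmentation of the filtration $\F_t\otimes\mathcal B(\Ll)$. Let $p^*$ and $U^*$ be the two coordinates. Let $\mathcal G_t\subset\F$ be generated by the increments of $(W,N)$ after time $t$. For $F\in\F_t$, $F'\in\mathcal G_t$ and bounded Lipschitz $\psi$, admissibility of $\pi_n$ gives
\[
\int1_{F\cap F'}(\omega)\psi(a)\,d\nu_n=P(F')\int1_F(\omega)\psi(a)\,d\nu_n .
\]
This identity passes to $\nu$. So, under $\nu$, $\mathcal G_t$ is independent of $\F_t\otimes\mathcal B(\Ll)$. The independence survives the augmentation, because $\mathcal G_t$ is generated by $\bigcup_{s>t}\mathcal G_s$. Theorem \ref{main1} on $\Omega^*$ now provides a solution $u^*$ with control $U^*$. This defines a weak admissible control $\pi^*$.

\smallskip\noindent\textbf{Step III: Convergence of the states.}
Put $\mathcal Y=L^2(0,T;\h)$. We claim that the law of $(p_n,U_n,u_n)$ converges stably to that of $(p^*,U^*,u^*)$, with $S=\Ll\times\mathcal Y$.

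For $a\in\Ll$, let $u^a$ be the solution on $\Omega$ with initial value $u_0+a$. For any admissible $\pi$, the process $u^a\circ p$ is a solution on $\Omega'$. Indeed, composition with $p$ commutes with stochastic integration for simple integrands, and hence in general by the isometry. So \eqref{lip} gives
\begin{equation}\label{lip2}
\E'\big[\|u-u^a\circ p\|_{\mathcal Y}\,\big|\,\F'_0\big]\le C\|U-a\|,
\end{equation}
with $C$ independent of $\pi$ and $a$.

Let $\phi(\omega,a,v)=1_F(\omega)\psi(a,v)$, where $F\in\F$ and $\psi$ is bounded and $1$-Lipschitz. Given $\delta>0$, choose a countable, locally finite, continuous partition of unity $(\chi_i)$ on $\Ll$ such that $\chi_i$ vanishes outside a ball of radius $\delta$ with centre $a_i$. The function
\[
\phi_\delta(\omega,a)=\sum_i\chi_i(a)\,\phi\big(\omega,a,u^{a_i}(\omega)\big)
\]
is bounded, measurable and continuous in $a$. Hence $\int\phi_\delta\,d\nu_n\to\int\phi_\delta\,d\nu$. By \eqref{lip2}, every admissible $\pi$ satisfies
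\[
\E'\big|\phi(p,U,u)-\phi_\delta(p,U)\big|\le\sum_i\E'\big[\chi_i(U)\,\|u-u^{a_i}\circ p\|_{\mathcal Y}\big]\le C\delta .
\]
Applying this to $\pi_n$ and to $\pi^*$, we obtain
\[
\limsup_n\big|\E_n\phi(p_n,U_n,u_n)-\E^*\phi(p^*,U^*,u^*)\big|\le2C\delta .
\]
Since $\delta$ is arbitrary, the claim follows.

\smallskip\noindent\textbf{Step IV: Optimality.}
We have $J(\pi)=\E'\ell(p,U,u)$, where
\[
\ell(\omega,a,v)=\int_0^TL\big(t,v(t),\z_0(\omega)-\I v(t),a,\omega\big)\,dt .
\]
This function is measurable, since $(t,v)\mapsto v(t)$ has a Borel version, given by Lebesgue differentiation. If $v_j\to v$ in $\mathcal Y$, then $\I v_j\to\I v$ uniformly in $L^2$, and every subsequence has a further one with $v_j(t)\to v(t)$ in $\h$ for almost every $t$. So $\ell$ is lower semicontinuous in $(a,v)$, by (ii) and Fatou's lemma. Step III and Theorem \ref{stable}(b) give
\[
J(\pi^*)\le\liminf_nJ(\pi_n)=\inf J.\qedhere
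\]
\end{proof}

\appendix
\section{The Quadratic Cost}
The cost $\E\int_0^T(\|u\|_1^2+\|\z\|^2)\,dt+\E\|U\|^2$ is given as an example in \cite{AMM}. It does not satisfy (iii), because balls of $\Ll$ are only weakly compact. Nor can one weaken (iii) alone: the continuous cost $L=\|a\|^2+2(1-\|a\|^2)^++\|a\|_{-1}^2\ge\|a\|^2$ exceeds $1$ everywhere and tends to $1$ along $(e_k)$, so it has no optimal control. The following variant covers the example.

\begin{proposition}
Theorem \ref{main2} remains true when the level sets of $\kappa$ are only weakly compact, provided that $L$ is sequentially lower semicontinuous for norm convergence of $(u,\z)$ together with weak convergence of $a$.
\end{proposition}
\begin{proof}
Let $\Pi_k$ be the projection onto the first $k$ modes. Given an admissible $\pi$, let $v$ be the solution with control $\Pi_kU$, and put $\eta(t)=e^{\alpha t\Delta}(U-\Pi_kU)$. Set $\mathcal Y=L^1(0,T;\h)$. The eigenfunction expansion gives $\|\eta(t)\|+t^{1/2}\|\eta(t)\|_1\le Ce^{-\alpha\mu_kt/2}\|U\|$ and $\|\eta\|_{X_T}\le\|U\|$. Hence
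\[
\|\eta\|_{L^4(0,T;\Ll)}+\|\eta\|_{\mathcal Y}\le C\mu_k^{-1/4}\|U\| .
\]
The process $y=u-v-\eta$ solves \eqref{lin} with $y_0=0$, $M=M^u-M^v$ and $G=Ry+G_1$, where $G_1=R\eta+B(v)-B(u)$. By \eqref{b2},
\[
\langle G_1,y\rangle\le\langle R\eta+B(v)-B(v+\eta),y\rangle .
\]
By \eqref{Rest}, \eqref{b1} and the embedding $\mathbb L^{4/3}\subset\Hm$, Lemma \ref{gron} applies with
\[
\rho=C\|\eta\|_{\mathcal Y}^2+C\big(1+\|v+w^0\|_{\Lf}^2+\|\eta\|_{\Lf}^2\big)\|\eta\|^2 .
\]
This process is progressively measurable, since $\eta$ is $\F'_0$-measurable. By Cauchy--Schwarz and \eqref{lady},
\[
\Big(\int_0^T\rho\,ds\Big)^{1/2}\le C\mu_k^{-1/4}\|U\|\big(1+\|v\|_{X_T}+\|w^0\|_{L^4(\OO_T)}+\|U\|\big).
\]
Lemma \ref{leng} and \eqref{apri} therefore yield
\begin{equation}\label{high}
\E'\|u-v\|_{\mathcal Y}\le C_*\,\mu_k^{-1/4}\big(1+\E'\|U\|^2\big).
\end{equation}

Now repeat the proof of Theorem \ref{main2} with this $\mathcal Y$, regarding the controls as elements of $\Hm$. Extend $L$, $\kappa$ and $\|a\|$ by $+\infty$ outside $\Ll$. The level sets of $\kappa$ are compact in $\Hm$, and on them convergence in $\Hm$ is weak convergence in $\Ll$. So the extended $L$ is lower semicontinuous, as is $\|a\|$. Step I shows that $\nu$ is carried by $\Omega\times\Ll$, and Steps II and IV are unchanged. In Step III replace $\chi_i(a)$ by $\chi_i(\Pi_ka)$, which is continuous on $\Hm$. By \eqref{high}, and by \eqref{lip2} applied to $v$, the error $C\delta$ becomes $C\delta+C_*\mu_k^{-1/4}(1+\E'\|U\|^2)$. This tends to zero as $\delta\to0$ and $k\to\infty$, uniformly over the $\pi_n$ and $\pi^*$.
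\end{proof}

\end{document}
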